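# The Cost of a Regularized Step in $L^r$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step of an adaptive regularization method in a Banach space is an approximate first-order point of a polynomial regularized by a power of the norm. This paper asks how many Hessian-vector products a deterministic method needs to compute such a step to accuracy $\epsilon$, when the polynomial is quadratic and the space is $L^r$. The answer is $\Theta(\epsilon^{-1})$ for $r=2$ and $\epsilon^{-\frac{3r-2}{2r-2}+o(1)}$ for $2<r\le4$. The exponent therefore jumps from $1$ to $2$ as soon as the space ceases to be a Hilbert space, and then decreases.

## 1 Introduction

Adaptive regularization methods are usually assessed by counting evaluations of the objective and its derivatives. Gratton, Jerad and Toint [1] showed that the Euclidean bound on this count remains valid in uniformly smooth Banach spaces (see also [2] for nonsmooth norms). The geometry of the space is absent from their bound. It appears only in the computation of the step, for which they apply a Hölder gradient descent to a regularized polynomial. They remark that this inner method converges faster in smoother spaces. In every uniformly 2-smooth space, and so in every $L^r$ with $2\le r<\infty$, their estimates give $O(\epsilon^{-2})$ inner iterations.

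This raises the question of how the geometry affects the cost of the step when the best possible inner method is used. We study the basic case of a quadratic polynomial whose Hessian is accessed through products with vectors.

In $\mathbb R^d$ with the Euclidean norm, randomized Krylov methods minimize the model to within $\epsilon$ in value using $O(\epsilon^{-1/2}\log d)$ products [3]. This bound is lost in infinite dimensions. For general nonconvex functions on Euclidean spaces, gradient methods find first-order points at the rate $\epsilon^{-(4+3\nu)/(2+2\nu)}$ if the Hessian is $\nu$-Hölder [4], and nearly $\epsilon^{-5/3}$ if the third derivative is Lipschitz [5]. Zhou [6], improving on [7], proved that the exponents $7/4$ and $5/3$ are sharp. Hamaguchi, Marumo and Takeda [8] obtained an $\Omega(\epsilon^{-2})$ bound for quadratics on suitable polytopes. In these lower bounds the nonlinear part of the problem is designed for the purpose. Here it is a prescribed convex function, known to the method, and only the quadratic may be chosen. In addition, all first-order points lie in a fixed ball.

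**Contributions.** Let $\mathcal N_r(\epsilon)$ be the worst-case number of products needed in $L^r$.

- We show that $\mathcal N_2(\epsilon)=\Theta(\epsilon^{-1})$.
- We give an algorithm using $O(\epsilon^{-(3r-2)/(2r-2)})$ products for $2<r\le4$, and $O(\epsilon^{-5/3})$ for $r>4$.
- Our main result is that $\mathcal N_r(\epsilon)\ge\epsilon^{-(3r-2)/(2r-2)+o(1)}$ for all $r>2$. This determines the exponent for $2<r\le4$. Letting $r\downarrow2$ shows that no deterministic method improves on the exponent $2$ of Hölder gradient descent over the class of 2-smooth spaces, even for quadratics.

**Outline.** Section 2 states the problem and treats Hilbert spaces. Section 3 analyzes the algorithm for $r>2$, and Section 4 proves the lower bound. Section 5 discusses the results and what remains open.

**Notation.** We fix $r\in[2,\infty)$, $t=r/(r-1)$, $\mathcal V=L^r(0,1)$ and $\mathcal V'=L^t(0,1)$, with norms $\|\cdot\|$ and $\|\cdot\|_*$ and pairing $\langle\cdot,\cdot\rangle$. The $\ell^2$ norm is $|\cdot|$. For a symmetric multilinear form $D$, $D[u]^k$ is its application to $k$ copies of $u$. Bilinear forms are identified with operators from $\mathcal V$ to $\mathcal V'$. The letters $c$ and $C$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on $r$ and on the numbers $\beta$ and $L$ below. Other auxiliary symbols are local to each section, and $\epsilon$ is always small enough.

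## 2 The step problem and the Hilbert case

For $\beta\in(0,1]$, consider the model
$$m(s)=\langle g,s\rangle+\tfrac12H[s]^2+h(s),\qquad h(s)=\frac{\|s\|^{2+\beta}}{2+\beta}.$$
The second-order model of [1] takes this form after scaling $s$ and $m$, and the same scaling normalizes $g$. We fix $L\ge4$ and make the following assumption.

**AS.1** $\|g\|_*=1$, and $H$ is symmetric with $\|H\|\le L$.

We call $s$ an *$\epsilon$-step* if
$$m(s)<m(0)=0\quad\text{and}\quad\|\nabla m(s)\|_*\le\epsilon .$$
Since $\|\nabla h(s)\|_*=\|s\|^{1+\beta}$, we have
$$\|\nabla m(s)\|_*\le\tfrac12\quad\Longrightarrow\quad c\le\|s\|\le C. \tag{2.1}$$
A tolerance proportional to $\|s\|^{1+\beta}$, as allowed in [1], thus defines the same problem up to constants.

A *method* knows $r,\beta,L,\epsilon$ and $g$. It chooses vectors $v_1,v_2,\dots$ adaptively and deterministically, receives the products $Hv_j$, and returns a vector $s$. All other computations are free. We define $\mathcal N_r(\epsilon)$ as the least $n$ such that some method using $n$ products returns an $\epsilon$-step whenever AS.1 holds.

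Both of our lower bounds use the classical resisting oracle [9] in the following form.

**Lemma 2.1.** *Consider a family of models with a fixed $g$ and $H=\sum_{i,l}h_{il}\,U_i\otimes U_l$, where the numbers $h_{il}$ are fixed and $U_i\in\mathcal V'$. Suppose that the $U_i$ are split into groups $0,1,2,\dots$, and that $h_{il}=0$ unless $U_i$ and $U_l$ lie in equal or consecutive groups. Suppose also that group $0$ is fixed and that each later group can, given the previous ones, be chosen to vanish on any prescribed finite subset of $\mathcal V$. Then, for every method using $n$ products, there is a model in the family for which all groups of index larger than $n$ vanish at the output.*

**Proof.** Call the output $v_{n+1}$, and choose group $j$ to vanish on $v_1,\dots,v_{\min(j,n+1)}$. Then $Hv_j$ depends only on groups $0,\dots,j$. These groups therefore determine $v_{j+1}$, and the choices can be made one after the other. $\square$

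The order of growth in the next theorem is that found by Kuczyński [10] for approximate eigenpairs.

**Theorem 2.2.** *$c/\epsilon\le\mathcal N_2(\epsilon)\le C/\epsilon$.*

**Proof.** *Upper bound.* Let $k$ be the least odd integer above $C_0/\epsilon$, for a large constant $C_0$. With $2k+1$ products we know $m$ and $\nabla m$ on $\mathcal K=\mathrm{span}\{g,\dots,H^{2k}g\}$, so it suffices to show that $\mathcal K$ contains an $\epsilon$-step.

For $\nu\in[0,L+1]$, set $A_\nu=H+\nu I$ and
$$\rho(\nu)=\min\{\|A_\nu s+g\|:\ s\in\mathcal K,\ \|s\|^\beta\le\nu\}.$$
This function is continuous, $\rho(0)=1$, and a truncated Neumann series gives $\rho(L+1)<\epsilon/2$. Let $\nu$ be the largest solution of $\rho(\nu)=\epsilon/2$. Write $A=A_\nu$, let $s$ attain the minimum, and put $e=As+g$.

Suppose that $\|s\|^\beta<\nu$. By convexity, $s$ then minimizes the residual over all of $\mathcal K$. With $\Lambda=2L+1$ and $T_k$ the Chebyshev polynomial, let $P(x)=(\Lambda T_k(x/\Lambda)/(kx))^2$. Then $P(0)=1$, and $|x^jP(x)|\le(\Lambda/k)^j$ on $[-\Lambda,\Lambda]$ for $j=1,2$. The vector $v=P(A)g\in\mathcal K$ is the residual of an element of $\mathcal K$, so $\|v\|\ge\epsilon/2$. From $Av=AP(A)e-A^2P(A)s$ we obtain
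$$\frac{\|Av\|}{\|v\|}\le\frac Ck+\frac C{k^2\epsilon}\le\frac{C\epsilon}{C_0}.$$
For large $C_0$, moving $s$ along $v$ until $\|s\|^\beta=\nu$ thus increases the residual by at most $\epsilon/2$. In all cases we obtain $s\in\mathcal K$ with $\|s\|^\beta=\nu$ such that $e=As+g=\nabla m(s)$ has norm at most $\epsilon$.

It remains to check that $m(s)<0$. For $\nu'\in[\nu,L+1]$ we have $\rho(\nu')\le\epsilon/2$. The projection of $g$ on the spectral subspace $\{|A_{\nu'}|\le\epsilon\}$ therefore has norm at most $C\epsilon$. The negative spectrum of $A$ is covered by $C/\epsilon$ such windows, so its spectral projection $\Pi$ satisfies $\|\Pi g\|^2\le C\epsilon$. Hence $A[s]^2\ge\langle\Pi(e-g),s\rangle\ge-C\sqrt\epsilon$, and (2.1) gives
$$m(s)=\langle e,s\rangle-\tfrac12A[s]^2-\Big(\frac12-\frac1{2+\beta}\Big)\|s\|^{2+\beta}<0 .$$

*Lower bound.* Let $U_*,U_0,\dots,U_n$ be orthonormal, and let $\Pi$ now project on the span of $U_0,\dots,U_n$. Define $ZU_{j-1}=(1+j/n)^{1/2}U_j$ for $1\le j\le n$, and $Z=0$ on the orthogonal complement of $U_0,\dots,U_{n-1}$. For a small constant $\eta>0$, set
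$$H=Z+Z^*-\Pi,\qquad g=\gamma U_0+\sqrt{1-\gamma^2}\,U_*,\qquad\gamma=\eta/\sqrt n .$$
Then AS.1 holds. Consider a method which returns an $\epsilon$-step $s$ after $n-1$ products. By Lemma 2.1 we may assume that $\langle U_n,s\rangle=0$.

Put $y=\Pi s$, $y_0=\langle U_0,s\rangle$ and $\theta=\|s\|^\beta-1$. Then $\|Zy\|^2-\|Z^*y\|^2=y_0^2+\|y\|^2/n$. Taking the inner product of $\Pi\nabla m(s)=(Z+Z^*+\theta)y+\gamma U_0$ with $(Z-Z^*)y+\gamma U_0$ gives
$$C\epsilon\ \ge\ \frac{\|y\|^2}n+y_0^2+\gamma\theta y_0+\gamma^2\ \ge\ \frac{\|y\|^2+\eta^2(1-\theta^2/4)}n .$$
If $|\theta|\le1$, the last numerator is at least $3\eta^2/4$. Otherwise $1<\theta\le C$. The component $(I-\Pi)\nabla m(s)$ then shows that $\|s-y\|\le3/4$, while $\|s\|>1$. So $\|y\|\ge1/4$, and the numerator is at least $1/32$ for small $\eta$. In both cases $n\ge c/\epsilon$. $\square$

## 3 An adaptively weighted algorithm in $L^r$

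From now on $r>2$. Let $\bar r=\min(r,4)$ and let $s$ satisfy $c\le\|s\|\le C$. Put $B=H+\nabla^2h(s)$, and put $D=\nabla^3h(s)$ if $r>3$ and $D=0$ otherwise. Define
$$P(u)=\langle\nabla m(s),u\rangle+\tfrac12B[u]^2+\tfrac16D[u]^3 .$$
Away from the origin, $h$ is a smooth function of $\int|s|^r$. Taylor's formula for $|x|^r$ and Hölder's inequality therefore give $\|B\|,\|D\|\le C$ and, for small $\|u\|$,
$$|m(s+u)-m(s)-P(u)|\le C\|u\|^{\bar r},\qquad\|\nabla m(s+u)-\nabla P(u)\|_*\le C\|u\|^{\bar r-1}. \tag{3.1}$$
We also fix $\kappa>0$ such that
$$\tfrac1r|y|^r-\tfrac1r|x|^r-|x|^{r-2}x(y-x)\ge\tfrac\kappa2|y-x|^r\qquad(x,y\in\mathbb R).$$

Our inner routine approximately solves $\phi+By=0$ by momentum and averaging, as in the Euclidean method of [4]. It uses a weight $W\ge0$, learned by accumulating squares in the spirit of AdaGrad [11]. The point $s$, the weight $W$ and an integer $N$ are shared with the main algorithm.

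> **Algorithm 3.1: INNER$(\phi,n)$**
>
> **Step 0: Initialization.** Set $u_0=v_0=0$, $k=0$ and
> $$\omega(v)=\tfrac12\nabla^2h(s)[v]^2+\tfrac12\textstyle\int W^{r/2-1}v^2+\tfrac1r\|v\|^r .$$
> **Step 1: Momentum step.** Solve $\nabla\omega(v_{k+1})=\nabla\omega(v_k)-\phi-B(u_k+v_k)$. Set $u_{k+1}=u_k+v_{k+1}$ and $d=v_{k+1}-v_k$. Compute $Hd$.
>
> **Step 2: Test the weight.** If $H[d]^2>\int W^{r/2-1}d^2+\kappa\|d\|^r+1/N$, replace $W$ by $W+d^2$ and stop with *failure*.
>
> **Step 3: Loop.** Increase $k$ by one. If $k<n$, go to Step 1. Otherwise return $y=\frac1n\sum_{k<n}(u_k+v_k)$.

Step 1 is well defined because $\omega$ is strictly convex and grows superlinearly. It needs only one product, since $u_k$ and $v_k$ are combinations of earlier vectors $d$.

Let $\mathcal E$ denote the span of all vectors multiplied by $H$ so far. Both $m$ and $\nabla m$ are known on $\mathcal E$. The main algorithm uses a small constant $\eta>0$, an integer $N=2^J$, and the numbers $R$ and $\lambda$ defined by
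$$\lambda=R/N,\qquad R^{\bar r}=\eta^5\lambda^2. \tag{3.2}$$

> **Algorithm 3.2: Step computation in $L^r$**
>
> **Step 0: Initialization.** Multiply by $H$ the unit vector $d$ with $\langle g,d\rangle=1$. Let $s$ minimize $m$ on $\mathcal E$, and set $W=0$.
>
> **Step 1: Local solve.** Set $\phi_0=\nabla m(s)$ and $Y_{-1}=0$. For $j=0,\dots,J$, with $\lambda_j=4^{-j}\eta\lambda$, compute
> $$y_j=\lambda_j\,\mathrm{INNER}(\phi_j/\lambda_j,\,2^{-j}N),\quad Y_j=Y_{j-1}+y_j,\quad\phi_{j+1}=\tfrac12D[Y_j]^2-\tfrac12D[Y_{j-1}]^2 .$$
> If a call fails, restart Step 1.
>
> **Step 2: Termination.** If $s+Y_J$ is an $\epsilon$-step, return it.
>
> **Step 3: Subspace minimization.** Replace $s$ by a global minimizer of $m$ on $\mathcal E$ and go to Step 1.

Every iterate satisfies $m(s)\le-c$, and hence $c\le\|s\|\le C$. We first show that failures are rare.

**Lemma 3.1.** *There are at most $CN$ failures in total, and $\int W^{r/2}\le C$ throughout.*

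**Proof.** For $x,y\ge0$ we have $(x+y)^{r/2}\le x^{r/2}+C(x^{r/2-1}y+\kappa y^{r/2})$. A failure therefore increases $\int W^{r/2}$ by at most $C(H[d]^2-1/N)$. After failures at $d_1,\dots,d_M$, we have $W=\sum_id_i^2$. With independent random signs, Khintchine's inequality gives
$$c\int W^{r/2}+\frac MN\le\sum_iH[d_i]^2=\mathbb E\,H\Big[\sum_i\pm d_i\Big]^2\le C\Big(\int W^{r/2}\Big)^{2/r}.$$
Both claims follow because $r>2$. $\square$

We call an execution of Step 1 of Algorithm 3.2 *stalled* if no call fails and, at its end, $m\ge m(s)-R^{\bar r}$ on $\mathcal E$. In the next two lemmas $\mathcal E$ is this final subspace, $N$ is large, and $C$ does not depend on $\eta$.

**Lemma 3.2.** *Suppose that Step 1 is stalled and $\eta$ is small. Then $B[u]^2\ge-\|u\|^2/(2N^2)$ on $\mathcal E$. Moreover, with $|u|_B^2=B[u]^2+\|u\|^2/N^2$, all $u,v,w\in\mathcal E$ satisfy*
$$|\langle\nabla m(s),u\rangle|\le\eta\lambda|u|_B,\qquad|D[u,v,w]|\le C\lambda^{-1}|u|_B|v|_B|w|_B. \tag{3.3}$$

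**Proof.** By (3.1) and (3.2), $P(u)\ge-\eta^4\lambda^2$ for $u\in\mathcal E$ with $\|u\|\le R$. Applying this to $u$ and $-u$ gives
$$\big|\langle\nabla m(s),u\rangle+\tfrac16D[u]^3\big|\le\eta^4\lambda^2+\tfrac12B[u]^2. \tag{3.4}$$
Taking $\|u\|=R$ proves the first claim, and hence $\|u\|\le\sqrt2N|u|_B$.

If $\eta^2\lambda\le|u|_B\le\lambda/2$, we may use (3.4) for both $u$ and $u/2$, which yields
$$|\langle\nabla m(s),u\rangle|+|D[u]^3|\le C|u|_B^2 .$$
By homogeneity, the two ends of this range give $|\langle\nabla m(s),u\rangle|\le C\eta^2\lambda|u|_B$ and $|D[u]^3|\le C|u|_B^3/\lambda$ on all of $\mathcal E$. The parallelogram identity for $B$ and the first claim imply $|u+v|_B\le C(|u|_B+|v|_B)$. The trilinear bound now follows by polarization. $\square$

**Lemma 3.3.** *Under the same assumptions, $\|Y_J\|\le R$ and $\|\nabla m(s+Y_J)\|_*\le C\eta^{-5}R^{\bar r-1}$.*

**Proof.** Consider first one of the calls INNER$(\phi,n)$, and suppose that $|\langle\phi,u\rangle|\le|u|_B$ on $\mathcal E$. We claim that its output satisfies
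$$\|y\|\le Cn,\qquad\|\phi+By\|_*\le C/n,\qquad|y|_B\le C. \tag{3.5}$$
Let $Q(u)=\langle\phi,u\rangle+\frac12B[u]^2$ and $K(v)=\langle\nabla\omega(v),v\rangle-\omega(v)\ge\|v\|^r/t$. Expanding $Q$ about $u_k+v_k$ shows that one iteration changes $Q(u_k)+K(v_k)$ by
$$\tfrac12B[d]^2-\big(\omega(v_{k+1})-\omega(v_k)-\langle\nabla\omega(v_k),d\rangle\big)-\tfrac12B[v_k]^2\ \le\ \frac1{2N}+\frac{\|v_k\|^2}{4N^2}.$$
The inequality uses the absence of failure and Lemma 3.2. Also $Q(u)\ge-\frac12-\|u\|^2/(2N^2)$ on $\mathcal E$.

With $M=\max_{k\le n}\|v_k\|$ we have $\|u_k\|\le nM\le NM$. Summing gives $M^r/t\le1+M^2$, so $M\le C$. The first two bounds in (3.5) follow from this, from Lemma 3.1 and from the identity $\phi+By=-\nabla\omega(v_n)/n$. The third follows from
$$|y|_B^2=\langle\phi+By,y\rangle-\langle\phi,y\rangle+\|y\|^2/N^2\le C+|y|_B .$$

We next show by induction that $|\langle\phi_j,u\rangle|\le\lambda_j|u|_B$ on $\mathcal E$. For $j=0$ this is (3.3). If it holds up to index $j$, then $|y_i|_B\le C\lambda_i$ for $i\le j$. Hence, for small $\eta$,
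$$|\langle\phi_{j+1},u\rangle|\le\sum_{i\le j}|D[y_j,y_i,u]|\le C\eta\lambda_j|u|_B\le\lambda_{j+1}|u|_B .$$

So (3.5) applies to every call. It gives $\|y_j\|\le C8^{-j}\eta R$ and $\|\phi_j+By_j\|_*\le C2^{-j}R/N^2$. In particular $\|Y_j\|\le R$ and $\|\phi_{J+1}\|_*\le CR^2/N^3$. Therefore
$$\nabla P(Y_J)=\sum_{j=0}^J(\phi_j+By_j)+\phi_{J+1}$$
has norm at most $CR/N^2=C\eta^{-5}R^{\bar r-1}$. We conclude by (3.1). $\square$

**Theorem 3.4.** *For $r>2$, $\mathcal N_r(\epsilon)\le C\epsilon^{-(3\bar r-2)/(2\bar r-2)}$.*

**Proof.** Fix $\eta$ as above, and take the least $N=2^J$ for which the gradient bound of Lemma 3.3 is at most $\epsilon$. Then $R\asymp\epsilon^{1/(\bar r-1)}$ and $N\asymp R^{1-\bar r/2}$.

A stalled execution of Step 1 leads to termination, because also $m(s+Y_J)\le-c+CR<0$. Any other nonterminal execution either fails or is followed by a decrease of at least $R^{\bar r}$. As $m\ge-C$, there are at most $C(N+R^{-\bar r})\le CR^{-\bar r}$ executions. Each uses at most $2N$ products, for a total of $CR^{1-3\bar r/2}$. $\square$

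## 4 Complexity of the step problem in $L^r$

We first show that the $L^r$ norm can simulate any smooth function of a few variables. We then assemble many such functions into a hard problem. Throughout, $\psi(w)=|w|^{t-1}\operatorname{sgn}w$, where now $1<t<2$.

### 4.1 Simulating smooth functions by the norm

The first lemma combines the Fourier inversion of the cosine transform (see [12]) with a classical fact on Riesz equilibrium measures [13, Chapter II]: the function
$$x\mapsto\int_{-1}^1|x-p|^{t-2}(1-p^2)^{(1-t)/2}\,dp\quad\text{is constant on }[-1,1]. \tag{4.1}$$
This function clearly decreases strictly in $|x|$ for $|x|>1$. We write $d\theta$ for the uniform probability measure on the unit sphere $\mathbb S^{d-1}$.

**Lemma 4.1.** *For each $d\ge1$ there is a function $\varphi:\mathbb R^d\to(0,1]$, with $\varphi(v)=1$ for $|v|\le20$ and $\sup_{|v|\ge40}\varphi(v)<1$, which has the following property. For every $G\in C_c^\infty(\mathbb R^d)$ and every sufficiently large $A$, there is a positive measure $\nu$ on $\mathbb S^{d-1}\times\mathbb R$, with density $O((1+|p|)^{-3})$ relative to $d\theta\,dp$, such that*
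$$\int\theta\,\psi(\theta\cdot v-p)\,d\nu(\theta,p)=A\varphi(v)v-\nabla G(v)\qquad(v\in\mathbb R^d). \tag{4.2}$$

**Proof.** Let
$$\varpi(p)=\int_{\max(20,|p|)}^\infty(1-p^2/R^2)^{(1-t)/2}R^{-4}\,dR\ \asymp\ (1+|p|)^{-3}.$$
The function $Q=\psi*\varpi$ is odd. By (4.1), $Q'$ is positive, constant on $[-20,20]$, and strictly decreasing in $|x|$ elsewhere. Scale $\varpi$ so that this constant is $d$. By rotation invariance, $\int\theta\,Q(\theta\cdot v)\,d\theta=\varphi(v)v$ for a function $\varphi$ with the stated properties.

Fourier inversion in polar coordinates gives $G(v)=\int G_\theta(\theta\cdot v)\,d\theta$, where $\widehat{G_\theta}(\omega)$ is a constant multiple of $|\omega|^{d-1}\widehat G(\omega\theta)$. The Fourier transform of $\psi'=(t-1)|\cdot|^{t-2}$ is a positive multiple of $|\omega|^{1-t}$. Hence $G_\theta''=\psi'*k_\theta$, where $k_\theta$ is real and $\widehat{k_\theta}(\omega)$ is a constant multiple of $|\omega|^{t+d}\widehat G(\omega\theta)$.

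Since $t+d>2$, this transform and its first three derivatives are integrable, uniformly in $\theta$. Thus $k_\theta(p)=O((1+|p|)^{-3})$, and also $\int k_\theta=0$. By dominated convergence,
$$\psi*k_\theta(x)=\int(\psi(x-p)-\psi(x))k_\theta(p)\,dp\to0\qquad(x\to\infty).$$
As $G_\theta'$ also tends to zero, $\psi*k_\theta=G_\theta'$. The measure $\nu=(A\varpi(p)-k_\theta(p))\,d\theta\,dp$ satisfies (4.2), and it is positive for large $A$. $\square$

To conceal a variable from the method, we will multiply it by a random variable $\xi$ equal to $\sqrt2$ with probability $1/3$ and to $-1/\sqrt2$ otherwise. Note that $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$.

**Lemma 4.2.** *(i) If $G(a,z)$ is smooth and $\nabla_zG(a,0)=0$ for all $a$, then $G(a,z)=\mathbb E\,G^\sharp(a,\xi z)$ for some smooth $G^\sharp$.*

*(ii) Let $X$ be a finite measure space and $f_1,\dots,f_n\in L^1(X\times(0,1))$. There is a function on $X\times(0,1)$ which has the law of $\xi$ on almost every fibre $\{x\}\times(0,1)$ and is orthogonal to all the $f_j$.*

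**Proof.** (i) Define
$$G^\sharp(a,\sqrt2z)=G(a,0)+3\sum_{j\ge0}(-2)^j\big[G(a,(-\tfrac12)^jz)-G(a,0)\big].$$
By the assumption, the $j$-th term and each of its derivatives are $O(2^{-j})$ on compact sets. The sum $\frac13G^\sharp(a,\sqrt2z)+\frac23G^\sharp(a,-z/\sqrt2)$ telescopes to $G(a,z)$.

(ii) We follow Lindenstrauss's proof of Lyapunov's theorem [14]. Consider the functions with values in $[-1/\sqrt2,\sqrt2]$ which have zero fibre means and are orthogonal to the $f_j$. They form a nonempty convex weak\*-compact set, which therefore has an extreme point.

Suppose that this extreme point stays a fixed distance from both ends of the interval on a set $Z$ of positive measure. The bounded functions supported in $Z$ with zero fibre means form an infinite-dimensional space. A nonzero one is thus orthogonal to all the $f_j$, which contradicts extremality. So the extreme point takes only the two end values, and its zero fibre means determine its law. $\square$

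### 4.2 A hard function of finitely many variables

Our construction has three parts.

- A row of *cells* $x_k$ must be discovered in order. Each has a degenerate critical point at zero, as in [7].
- A long linear chain, the *wire*, carries information slowly from one cell to the next, as in [6]. Cell $k$ is attached to it through a *port* $y_k$.
- A *clock* keeps all but a few neighbouring ports closed. Without it, many cells could excite the wire at once, and the regularization would then block transmission. The clock is a penalized circuit with geometrically decreasing weights, a device also used in [15].

Fix an integer $b\ge8$ and let $J$ be large. In the rest of this section, constants may depend on $b$ but not on $J$. Set
$$\gamma=10^{-4},\qquad\delta=\gamma^{2J},\qquad E_j=\delta^{2r/(r-2)}(\gamma/b)^j,\qquad E=E_J .$$

We use two smooth odd nondecreasing functions $\Theta$ and $S$. The derivative $\Theta'$ is supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\Theta'(x-k)=1$ and $|\Theta''|\le2$. The function $S$ satisfies $S(x)=x$ on $[-2,2]$, $S'\le1$, and $S'=0$ outside $(-3,3)$. Then $\Theta(x)=\frac12$ for $x\ge1$, $\Theta\circ S=\Theta$ and, for integer $n$,
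$$n+\sum_{|l-n|\le3}\Theta(\tau-l)=\tau\qquad\text{if }|\tau-n|\le3. \tag{4.3}$$

The *nodes* are a root at level $0$ and the pairs $(j,k)$ with level $1\le j\le J$ and $|k|\le4b^j+4$. The root carries a clock variable $a_0$. A node with $j<J$ carries a clock variable $a_{j,k}$, and the node $(J,k)$ carries $x_k$ and $y_k$. We write $v=(v_i)$ for the vector of all these variables. The inputs of the nodes are
$$\sigma_{1,k}=ba_0-k,\qquad\sigma_{j+1,k}=b\Big(n+\sum_{|l-n|\le3}\Theta(a_{j,l})\Big)-k,\quad n=\lfloor k/b\rfloor .$$

Let $G_0(a_0)$ be smooth, even and convex, with $G_0=0$ on $[-1,1]$ and $G_0'(2)\ge1$. Define
$$G_{j,k}=\tfrac12R_{j,k}^2,\qquad R_{j,k}=a_{j,k}-S(\sigma_{j,k})\qquad(j<J),$$
$$G_{J,k}=128\Big(\frac{x_k^4}4-\frac{x_k^3}3\Big)-\mathbf 1_{k\le0}\,x_k-2\Theta(\sigma_{J,k})\Theta(4x_k-2)-y_kS'(\sigma_{J,k})S(x_k).$$
Our function is $F=\sum_\alpha E_\alpha G_\alpha$, where $E_\alpha=E_j$ for a node $\alpha$ of level $j$.

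Each $G_\alpha$ has at most nine arguments, and the $G_\alpha$ come from a finite list of functions which does not depend on $J$. Let $M_i$ be the sum of the $E_\alpha$ over the nodes whose function has $v_i$ as an argument. If $v_i$ is carried at level $j$, then $E_j\le M_i\le2E_j$.

Write $f_{j,k}=\partial G_{j,k}/\partial\sigma_{j,k}$, which vanishes unless $|\sigma_{j,k}|<3$. Then
$$\frac1{E_0}\frac{\partial F}{\partial a_0}=G_0'(a_0)+\gamma\sum_kf_{1,k},\qquad\frac1{E_j}\frac{\partial F}{\partial a_{j,l}}=R_{j,l}+\gamma\,\Theta'(a_{j,l})\sum_{|\lfloor k/b\rfloor-l|\le3}f_{j+1,k}. \tag{4.4}$$
These two sums have at most $6$ and $42$ nonzero terms respectively. Finally, put $q_k=S'(\sigma_{J,k})S(x_k)$.

**Lemma 4.3.** *Suppose that $v$ satisfies the following conditions.*

*(i) $\max_i|v_i|\le4$, $|a_0|\le2$, and $\partial_iF(v)=O(\delta M_i)$ whenever $v_i$ is not a port.*

*(ii) $\max_k|y_k|=O(\sqrt\delta)$.*

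*(iii) If at most six of the $q_l$ are nonzero, then $y_k=\sqrt\delta\sum_l\Gamma_{kl}q_l+O(\delta)$ for all $k$, where $0\le\Gamma_{kl}\le1$, and $\Gamma_{kl}\ge c$ for $|k-l|=1$.*

*Then, for large $J$, $x_k\ge3/4$ for some $k\ge b^J/2$.*

**Proof.** *The clock shows a single time.* By (i) and (ii), $|f_{j,k}|\le7$ for every node. So (4.4) gives $|R_{j,l}|\le1/30$.

We construct $\tau_1=ba_0,\tau_2,\dots,\tau_J$, with $|\tau_{j+1}-b\tau_j|\le b/10$, such that the numbers $\sigma_{j,k}$ and $\tau_j-k$ are equal, or both at least $3$, or both at most $-3$. We may then replace $\sigma_{j,k}$ by $\tau_j-k$ inside $S$, $\Theta$ and their derivatives.

Given $\tau_j$, let $d_l=\Theta(a_{j,l})-\Theta(\tau_j-l)$. Since $a_{j,l}=S(\tau_j-l)+R_{j,l}$, we have $|d_l|\le1/30$. Moreover $d_l=0$ except for at most three indices, which satisfy $|\tau_j-l|<31/30$. Set $\tau_{j+1}=b(\tau_j+\sum_ld_l)$, and let $n=\lfloor k/b\rfloor$. If $|\tau_j-n|\le2$, then (4.3) gives $\sigma_{j+1,k}=\tau_{j+1}-k$. If $\tau_j-n>2$, then (4.3) and monotonicity show that both numbers are at least $0.9b$. If $\tau_j-n<-2$, both are at most $-1.9b$.

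This completes the construction, and it gives
$$|\tau_j-b^ja_0|\le b^j/10. \tag{4.5}$$
In particular, every integer within distance $3$ of $\tau_j$ indexes a node of level $j$. Also, at most six of the $q_l$ are nonzero.

*The two cells next to $\tau_J$ agree.* By (i),
$$128x_k^2(x_k-1)-\mathbf 1_{k\le0}-8\Theta(\tau_J-k)\Theta'(4x_k-2)-y_kS'(\tau_J-k)S'(x_k)=O(\delta). \tag{4.6}$$
The third term is at most $4$ in absolute value. It vanishes unless $x_k\in[\frac14,\frac34]$, and there the first term is at most $-6$. By (ii), each cell is therefore either *on*, meaning $x_k\ge3/4$, or *off*, meaning $x_k=O(\delta^{1/4})$. The cells with $k\le0$ are on.

Consider the cells $\lfloor\tau_J\rfloor$ and $\lfloor\tau_J\rfloor+1$. Suppose that one of them, $l$, is on and the other, $k$, is off. Then $q_l\ge3/4$, and every entry of $q$ is at least $-C\delta^{1/4}$. By (iii), $y_k\ge c\sqrt\delta$. The left side of (4.6) is then at most $-c\sqrt\delta$, a contradiction.

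So the two cells are in the same state. Let $f_j=\sum_kf_{j,k}$. Since
$$f_{J,k}=-2\Theta'(\tau_J-k)\Theta(4x_k-2)-y_kS''(\tau_J-k)S(x_k),$$
we get $f_J=-1+O(\sqrt\delta)$ if both cells are on, and $f_J=1+O(\sqrt\delta)$ if both are off.

*The sign of $f_J$ reaches the root.* If $\Theta'(a_{j,l})\ne0$, then $|\tau_j-l|<31/30$. If $f_{j+1,k}\ne0$, then $|\lfloor k/b\rfloor-\tau_j|\le1+\frac38+\frac1{10}$. The restriction on $k$ in (4.4) can therefore be dropped, and
$$R_{j,l}=-\gamma\,\Theta'(a_{j,l})f_{j+1}+O(\delta).$$
Multiplying by $-S'(\tau_j-l)$ and summing gives
$$f_j=\gamma f_{j+1}\sum_l\Theta'(a_{j,l})+O(\delta),\qquad\sum_l\Theta'(a_{j,l})\ge1-\frac{3\cdot2}{30}=\frac45 .$$
Since $\delta=o((\gamma/2)^J)$, downward induction shows that $f_j$ has the sign of $f_J$ and that $|f_j|\ge\frac12(\gamma/2)^{J-j}$. By (4.4), $G_0'(a_0)$ is nonzero and has the opposite sign.

If the two cells were off, we would have $a_0<-1$. By (4.5) their indices would be negative, which is impossible. So they are on and $a_0>1$, and (4.5) gives $\tau_J\ge0.9\,b^J$. $\square$

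### 4.3 The hard model

Set
$$N=\big\lceil\delta E^{1/r-1/2}\big\rceil,\qquad\epsilon_J=(\delta^{2r}E)^{1/t}.$$
Since $\delta E^{1/r-1/2}=(b/\gamma)^{J(1/2-1/r)}$, we have
$$N\ge b^{J(1/2-1/r)},\qquad N\sqrt E\asymp\delta E^{1/r},\qquad\epsilon_J^{t-1}=\delta^2E^{1/r}. \tag{4.7}$$

Call the nodes $(J,k)$ with $k\ge1$ *hidden*. For these, let $G_\alpha^\sharp$ be given by Lemma 4.2(i) with $z=(x_k,y_k)$. Let $v_\alpha^\xi$ be the vector of arguments of $G_\alpha$, with $x_k$ and $y_k$ multiplied by $\xi$. For the other nodes, $G_\alpha^\sharp=G_\alpha$ and $v^\xi_\alpha$ is the unmodified vector of arguments.

Multiply each $G_\alpha^\sharp$ by a fixed smooth cutoff equal to one on the ball of radius $300$, and put $F^\sharp(v)=\sum_\alpha E_\alpha\,\mathbb E\,G_\alpha^\sharp(v_\alpha^\xi)$. Then $F^\sharp=F$ near every $v$ with $\max_i|v_i|\le60$. Moreover $|\partial_iF^\sharp|\le C_1M_i$ everywhere, for a constant $C_1$.

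Let $c_1>0$ be such that $\varphi(v)\le1-2c_1$ for $|v|\ge40$, in every dimension $d\le9$. Fix $A\ge(C_1+1)/c_1$, independent of $J$, so large that Lemma 4.1 provides a measure $\nu_\alpha$ for each $G_\alpha^\sharp$.

For each node, with $d$ its number of arguments, let $\Omega_\alpha=\mathbb S^{d-1}\times\mathbb R\times(0,1)$ carry the product of $E_\alpha\nu_\alpha$ and Lebesgue measure. These pieces have total measure $O(E_0)$. Let $\Omega$ be their disjoint union with two copies $\Omega_{\rm w}$ and $\Omega_*$ of $(0,1)$. This is a standard nonatomic finite measure space, so we may identify $\mathcal V$ isometrically with $L^r(\Omega)$.

We define the following elements of $\mathcal V'$.

- The gradient $g$ equals the coordinate $p$ on each $\Omega_\alpha$ and vanishes on $\Omega_{\rm w}$. On $\Omega_*$ it is a constant chosen so that $\|g\|_*=1$.
- If $v_i$ is an argument of $G_\alpha$, then $U_i$ equals the corresponding component of $\theta$ on $\Omega_\alpha$. It vanishes on all other pieces. When $v_i$ is $x_k$ or $y_k$ with $k\ge1$, we multiply $U_i$ by a function $\xi_k$ having the law of $\xi$ on almost every fibre.
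- The $\zeta_n$, $n\in\mathbb Z$, are orthonormal in a fixed Hilbert space of centred Gaussian variables on $\Omega_{\rm w}$. Those with $n\le0$ are fixed and span a subspace of infinite codimension.

For $s\in\mathcal V$, put
$$\bar v_i=\frac{\langle U_i,s\rangle}{M_i},\qquad z_n=\frac{\langle\zeta_n,s\rangle}{N\sqrt E},$$
and write $\bar y$ for the port components of $\bar v$. For $z\in\ell^2(\mathbb Z)$, let
$$(\mathcal Lz)_n=z_n+\tfrac{N^2}2(2z_n-z_{n-1}-z_{n+1}),\qquad(Pz)_k=\frac1{\sqrt N}\sum_{n\in I_k}z_n,$$
where $k$ ranges over the ports and $I_k=\{2Nk-N+1,\dots,2Nk\}$. The Hessian is defined by
$$H[s]^2=E\,z\cdot\mathcal Lz-\frac1A\sum_{i\text{ not a port}}M_i\bar v_i^2-2\delta^{1/4}E\,\bar y\cdot Pz. \tag{4.8}$$
By Bessel's inequality, the first term lies between $0$ and $3\|s\|^2$. By Hölder's inequality,
$$\sum_iM_i\bar v_i^2\le CE_0^{1-2/r}\|s\|^2=C\delta^2\|s\|^2,$$
so the other two terms are $O(\delta)\|s\|^2$. Thus AS.1 holds for large $J$.

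**Lemma 4.4.** *For large $J$ and any choice of the $\xi_k$ and $\zeta_n$, every $s$ with $\|\nabla m(s)\|_*\le\epsilon_J$ satisfies $\langle U_{x_k},s\rangle\ne0$ for some $k\ge b^J/2$.*

**Proof.** Differentiating (4.8) gives $-Hs=\sum_iv_iU_i+\sum_nu_n\zeta_n$, where
$$v_i=\bar v_i/A\ \ (i\text{ not a port}),\qquad y=\delta^{1/4}Pz,\qquad u=\frac{\sqrt E}N\big(\delta^{1/4}P^T\bar y-\mathcal Lz\big). \tag{4.9}$$
It suffices to show that this vector $v$ satisfies the assumptions of Lemma 4.3. Let $e=\nabla m(s)$ and $w=\nabla h(s)=-g-Hs+e$. Inverting $\nabla h$ gives $s=\mu\psi(w)$, where $\mu$ is a fixed power of $\|w\|_*$.

*The factor $\mu$.* By (2.1), $c\le\mu\le C$. Let $s'$ be the restriction of $s$ to $\Omega\setminus\Omega_*$. Then
$$\mu\int_{\Omega\setminus\Omega_*}|w|^t=\langle w,s'\rangle=\langle e-g,s'\rangle-H[s]^2\le C(\epsilon_J+E_0^{1/t}+\delta)\le C\delta .$$
On $\Omega_*$, $w=e-g$ has norm $1+O(\delta)$. Hence $\mu=1+O(\delta)$.

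*The nodes.* On $\Omega_\alpha$ we have $w=w_0+e$ with $w_0=\theta\cdot v_\alpha^\xi-p$. Treating separately the cases $|e|\le|w_0|/2$ and $|e|>|w_0|/2$ gives
$$|\psi(w_0+e)-\psi(w_0)|\le C|e|^{t/2}|w_0|^{t/2-1}.$$
The bound on the density of $\nu_\alpha$ gives $\int_{\Omega_\alpha}|w_0|^{t-2}\le CE_\alpha$, uniformly in $v$. Using (4.2) and the Cauchy–Schwarz inequality, we obtain
$$\frac{\bar v_i}\mu=A\varphi_iv_i-\frac{\partial_iF^\sharp(v)}{M_i}+\varepsilon_i,\qquad\sum_i\varepsilon_i^2\le\frac{C\epsilon_J^t}E\le C\delta^2. \tag{4.10}$$
Here $\varphi_i$ is a weighted average of the values $\varphi(v_\alpha^\xi)$ over the nodes having $v_i$ as an argument. For the variables multiplied by $\xi$, this uses $\mathbb E\xi^2=1$.

*The wire.* On $\Omega_{\rm w}$ we have $w=\sum_nu_n\zeta_n+e$. By rotation invariance,
$$\mathbb E\Big[\zeta_n\,\psi\Big(\sum_lu_l\zeta_l\Big)\Big]=\kappa|u|^{t-2}u_n,\qquad\kappa=\mathbb E|\zeta_0|^t,$$
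with the value zero if $u=0$. Also $\|\psi(w)-\psi(w-e)\|\le2\epsilon_J^{t-1}$. Bessel's inequality and (4.7) then give
$$|z-\tilde z|\le C\delta,\qquad\tilde z=\frac{\mu\kappa|u|^{t-2}u}{N\sqrt E}.$$
Solving for $u$, we find $u=\lambda\tilde z\sqrt E/N$ for a scalar $\lambda$ with
$$0\le\lambda\le CE^{-1}(N\sqrt E)^r|\tilde z|^{r-2}\le C\delta^r|\tilde z|^{r-2}. \tag{4.11}$$
So (4.9) becomes $(\mathcal L+\lambda)z=\delta^{1/4}P^T\bar y+\lambda(z-\tilde z)$. Since $\mathcal L\succeq I$ and $PP^T=I$, it follows that
$$|z|\le|\bar y|+C\delta,\qquad|y-\sqrt\delta\,\Gamma\bar y|\le C\delta,\qquad\Gamma=P(\mathcal L+\lambda)^{-1}P^T. \tag{4.12}$$

The operator $(\mathcal L+\lambda)^{-1}$ has row sums $1/(1+\lambda)$ and entries
$$\frac{\exp(-\vartheta|n-n'|)}{N^2\sinh\vartheta},\qquad\cosh\vartheta=1+\frac{1+\lambda}{N^2}.$$
Hence $\Gamma$ is symmetric and entrywise nonnegative, with row sums at most $1$. If $\lambda\le1$, then $\vartheta\le2/N$, and so $\Gamma_{kl}\ge c$ for $|k-l|=1$.

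By (4.10), $|\bar y_k|\le C(|y_k|+1)$. Inserting this in (4.12) gives $\max_k|y_k|\le C\sqrt\delta\,(\max_k|y_k|+1)$, which proves assumption (ii).

*Localization.* If $v_i$ is not a port, (4.9) and (4.10) give
$$\partial_iF^\sharp(v)/M_i+A(1/\mu-\varphi_i)v_i=O(\delta).$$
If $|v_i|>60$, then $|v_\alpha^\xi|\ge40$ at every node having $v_i$ as an argument, so $1/\mu-\varphi_i\ge c_1$. This contradicts the choice of $A$. Hence all $|v_i|\le60$, and
$$\partial_iF(v)/M_i+A(1-\varphi_i)v_i=O(\delta)\qquad(i\text{ not a port}). \tag{4.13}$$

Now $|f_{j,k}|\le63$, so the terms containing $\gamma$ in (4.4) are below $1/2$ in absolute value. Suppose that $|v_i|>4$, or that $v_i=a_0$ and $|a_0|>2$. Then $\partial_iF/M_i$ has the sign of $v_i$ and absolute value at least $1/4$. This follows from (4.4) for clock variables and from the quartic term for cells. As $\varphi_i\le1$, it contradicts (4.13).

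So the bounds in assumption (i) hold. They imply $|v_\alpha^\xi|\le20$ for all nodes, so every $\varphi_i$ equals $1$. The rest of (i) is then (4.13).

*The ports.* Equation (4.10) now reads $\bar y/\mu=Ay+q+O(\delta)$ in $\ell^2$, while $|y|\le\sqrt\delta|\bar y|+C\delta$. If at most six of the $q_l$ are nonzero, it follows that $|\bar y|\le C$ and $|\bar y-q|\le C\sqrt\delta$. Then (4.11) and (4.12) give $\lambda\le1$ and $y=\sqrt\delta\,\Gamma q+O(\delta)$. This is assumption (iii). $\square$

### 4.4 The complexity bound

**Theorem 4.5.** *Let $\beta\in(0,1]$ and $L\ge4$. For every $r>2$,*
$$\liminf_{\epsilon\to0}\frac{\log\mathcal N_r(\epsilon)}{\log(1/\epsilon)}\ \ge\ \frac{3r-2}{2r-2}.$$
*Consequently,*
$$\lim_{\epsilon\to0}\frac{\log\mathcal N_r(\epsilon)}{\log(1/\epsilon)}=\begin{cases}1&\text{if }r=2,\\[4pt]\dfrac{3r-2}{2r-2}&\text{if }2<r\le4.\end{cases}$$

**Proof.** We apply Lemma 2.1 to (4.8). Group $0$ contains the $\zeta_n$ with $n\le0$ and all $U_i$ which involve no $\xi_k$. The remaining functionals are ordered along the wire. For each hidden node $(J,k)$, the $\zeta_n$ with $n\in I_k$ form one group together with $U_{x_k}$ and $U_{y_k}$. Every other $\zeta_n$ is a group by itself.

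Then (4.8) couples only equal or consecutive groups, and $U_{x_k}$ lies in group $k(N+1)$. Each group after the first can be made to vanish on a given finite set. For the $\zeta_n$ this is a choice of orthogonal vectors, and for $\xi_k$ it is Lemma 4.2(ii).

Lemmas 2.1 and 4.4, with (4.7), therefore give
$$\mathcal N_r(\epsilon_J)\ge\tfrac12b^JN\ge\tfrac12b^{J(3/2-1/r)}$$
for large $J$. On the other hand, $\epsilon_J^{-t}=(K_rb)^J$, where $K_r=\gamma^{-(1+4r+4r/(r-2))}$ does not depend on $b$. Since $\mathcal N_r$ is monotone, the lower limit is at least
$$t\Big(\frac32-\frac1r\Big)\frac{\log b}{\log b+\log K_r}.$$
Letting $b\to\infty$ proves the first claim. The second follows from it and from Theorems 2.2 and 3.4. $\square$

## 5 Discussion

We have determined the exponent governing the cost of a second-order regularized step in $L^r$ for $2\le r\le4$. All these spaces are uniformly 2-smooth, so the analysis of [1] assigns them the same inner rate. Yet the true exponent is $1$ at $r=2$, tends to $2$ as $r\downarrow2$, and equals $7/4$ at $r=3$ and $5/3$ at $r=4$. The order of uniform smoothness therefore does not determine the cost of the step. Lemma 4.1 explains the jump: the left side of (4.2) is affine in $v$ when $r=2$, but it can reproduce any smooth nonlinearity when $r>2$.

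These results describe how the cost depends on the inner tolerance, and they leave the evaluation bound of [1] unchanged. They count products only, so the subspace minimization in Algorithm 3.2 is not charged.

Several cases remain open. For $r>4$ we have only placed the exponent between $(3r-2)/(2r-2)$ and $5/3$. We have not treated $1<r<2$, polynomials of higher degree, or randomized methods. It would also be of interest to remove the factor $\epsilon^{o(1)}$ from the lower bound.
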